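# Berry–Esseen bounds for U-statistics without moment conditions on the non-linear part

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a U-statistic $T=L+U$ of order $k$ in independent, possibly non-identically distributed observations, where $L$ is a centred linear statistic with variance 1 and finite Lyapunov ratio $\beta$. No integrability is required of $U$. For $k=2$ we show that the Kolmogorov distance from $T$ to the standard normal law is at most $8(\beta+\mathbb E\min\{|U|,3\})$. For every $k$ and every integer $m\ge2$, we show that a normal approximation with $(2k+1)(m-1)$ correction terms has error at most $C(\beta+\mathbb E\min\{|U|^m,1\})$, with an unspecified constant $C=C(k,m)$. Up to this error, finitely many smooth test functions determine the order of the Kolmogorov distance. As an application we give two-sided bounds for standardized U-statistics of order 2 with finite third moments.

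*Key words and phrases:* U-statistics, Berry–Esseen bound, non-i.i.d. observations, truncated moments, hypercontractivity.

*A.M.S. classification:* 60F05, 62E20.

## 1 Introduction and results

Let the observations $X_1,\dots,X_n$ be independent, with arbitrary distributions on a measurable space. By a U-statistic of order $k\ge1$ we mean a sum

$$T=\sum_{|A|\le k}g_A(X_j:j\in A)$$

over subsets $A$ of $\{1,\dots,n\}$, where the $g_A$ are real measurable functions. They need not be integrable. Choose any functions $T_j=T_j(X_j)$ with

$$\mathbb ET_j=0,\qquad \sum_j\mathbb ET_j^2=1,\qquad \beta:=\sum_j\mathbb E|T_j|^3<\infty,\tag{1}$$

and put $L:=\sum_jT_j$ and $U:=T-L$. We write $F$ for the distribution function of $T$, $\Phi$ and $\varphi$ for the standard normal distribution function and density, and

$$D_n:=\|F-\Phi\|_\infty,\qquad \Delta^2:=\mathbb EU^2\in[0,\infty].$$

Alberink (2000) treats centred statistics of order 2, with $T_j=\mathbb E(T|X_j)$ the linear terms of the Hoeffding decomposition, and proves

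$$D_n\le17(\beta+\Delta).\tag{2}$$

Our first result lowers the constant and replaces $\Delta$ by a truncated first moment, which is always finite and never exceeds $\Delta$.

**Theorem 1.** *Suppose that $k=2$ and (1) holds. Then*

$$D_n\le8\big(\beta+\mathbb E\min\{|U|,3\}\big).\tag{3}$$

Our main result says that, apart from finitely many smooth terms, the effect of $U$ is bounded by an arbitrarily high truncated moment

$$\delta_m:=\mathbb E\min\{|U|^m,1\}.$$

**Theorem 2.** *Suppose that (1) holds. Let $m\ge2$ be an integer and $N:=(2k+1)(m-1)$. Let $p$ be the unique polynomial of degree less than $N$ such that $\int(F-\Phi-p\varphi)\,x^j\varphi\,dx=0$ for $0\le j<N$. Then*

$$\|F-\Phi-p\varphi\|_\infty\le C(\beta+\delta_m),\tag{4}$$

*where $C$ depends only on $k$ and $m$. In particular, with $\rho:=\max_{0\le j<N}|\int(F-\Phi)\,x^j\varphi\,dx|$,*

$$C^{-1}\rho\le D_n\le C(\rho+\beta+\delta_m).\tag{5}$$

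*Moreover, if $G=\Phi+q\varphi$ for any real polynomial $q$ of degree less than $N$, then*

$$\|F-G\|_\infty\le C\Big(\beta+\delta_m+\sup_{|t|\le1}\Big|\mathbb Ee^{itT}-\int e^{itx}dG(x)\Big|\Big).\tag{6}$$

By partial integration, $\rho$ is the error of the normal approximation on $N$ fixed bounded smooth functions. By (6), an expansion of the characteristic function on $[-1,1]$ is enough to obtain one of the distribution function. Our proof uses compactness and gives no numerical value for $C$.

We compare these statements with earlier work. Van Zwet (1984) and Friedrich (1989) give bounds of order $n^{-1/2}$ for general statistics. For order 2, Friedrich needs only a moment of order $5/3$ of the degenerate kernel; see also Gadasina (2003) for the non-i.i.d. case. In the setting of (2), Theorem 2.1 of Chen and Shao (2007) yields $D_n\le6.1\beta+(1+\sqrt2)\Delta$. These constants are smaller than ours. The gain in (3) lies in the functional of $U$, which can be arbitrarily small while $\Delta=\infty$.

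Closest to Theorem 2 are the results on adjusted normal approximation for symmetric statistics of i.i.d. samples. For $k=2$, Alberink and Bentkus (2002) obtain the error $C(\beta+\Delta^2)$, and treat integrable kernels by truncation. For general $k$, Bentkus, Jing, Zhou (2009) obtain this error with an extra squared logarithm, as well as bounds involving kernel moments of order $\alpha\in[1,2)$. Jing, Liu, Wang, Zhou (2026, Theorem 1.1) remove the logarithm. Their theorem follows from the case $m=2$ of (6), combined with the characteristic function estimate in Corollary 1 of Bentkus, Jing, Zhou. Theorem 2 goes further in two respects, even for i.i.d. samples: it needs no moments of $U$, and the exponent 2 may be replaced by any larger integer. In Section 3 we work out the case $k=2$, $m=3$.

The number of correction terms has to grow linearly with $m$. To see this, let $L$ be a sum of many small normal variables, so that $\beta$ is as small as we please. Let $U=\epsilon\xi\xi'$, where $\xi,\xi'$ are two further observations which are symmetric signs. Then

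$$F=\sum_{j\ge0}\frac{\epsilon^{2j}}{(2j)!}\Phi^{(2j)}.$$

For fixed $N$ and small $\epsilon>0$, the distance from $F$ to the functions $\Phi+p\varphi$ with $\deg p<N$ is at least $c\epsilon^{N+2}$, whereas $\delta_m=\epsilon^m$. Hence (4) requires $N\ge m-2$. Likewise, no finite $N$ allows us to replace $\min\{|u|^m,1\}$ by a function vanishing at 0 faster than every power.

## 2 Proof of the Theorems

Both proofs start from a standard symmetrization. Let $X'_1,\dots,X'_n$ be an independent copy of the sample, put $Y_j:=(X_j,X'_j)$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent symmetric signs, independent of $Y=(Y_j)$. Define $X^\varepsilon_j$ to be $X_j$ if $\varepsilon_j=1$ and $X'_j$ otherwise. The sample $X^\varepsilon$ is distributed as $X$, and

$$L(X^\varepsilon)=\mu+S,\qquad T(X^\varepsilon)=\mu+S+Q,$$

where

$$a_j:=\tfrac12\big(T_j(X_j)-T_j(X'_j)\big),\qquad b_j:=\tfrac12\big(T_j(X_j)+T_j(X'_j)\big),$$

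$$\mu:=\sum_jb_j,\qquad S:=\sum_ja_j\varepsilon_j,\qquad Q:=U(X^\varepsilon).$$

Using $|x-y|^3\le(|x|+|y|)(x-y)^2$ for the $a_j$ and convexity for the $b_j$, we find

$$\sum_j\mathbb Ea_j^2=\sum_j\mathbb Eb_j^2=\tfrac12,\qquad \sum_j\mathbb E|a_j|^3\le\tfrac12\beta,\qquad \sum_j\mathbb E|b_j|^3\le\beta.\tag{7}$$

The symbols $\mathbb P_\varepsilon$, $\mathbb E_\varepsilon$ and $\|\cdot\|_r$, $r<\infty$, refer to the signs, with $Y$ fixed. Given $Y$, the variable $Q$ is a polynomial of degree at most $k$, that is, a linear combination of the products $\varepsilon_A=\prod_{j\in A}\varepsilon_j$ with $|A|\le k$. Put $\sigma:=\|Q\|_2$. If $\partial_jQ$ denotes half the change in $Q$ when $\varepsilon_j$ is reversed, then $\sum_j\|\partial_jQ\|_2^2\le k\sigma^2$.

We use Bonami's hypercontractive inequality (see O'Donnell (2014), Chapter 9): a real polynomial $W$ of degree at most $d$ in the signs satisfies

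$$\|W\|_r\le(r-1)^{d/2}\|W\|_2,\qquad r\ge2.\tag{8}$$

Thus all conditional moments of $Q$ are comparable, whatever the tails of $U$.

Theorem 1 is proved in Section 2.1. For Theorem 2, we expand the conditional distribution function in Section 2.2. In Section 2.3 we show that its random coefficients act like polynomials in $\mu$, even after truncation. Section 2.4 averages over $Y$.

### 2.1 Proof of Theorem 1

The first lemma adapts the randomized concentration argument of Chen and Shao (2007), and uses their test function.

**Lemma 3.** *Let $k=2$ and $h>0$. Put $w_j:=\operatorname{sign}(a_j)\min\{|a_j|,h\}$ and $w:=(\sum_jw_j^2)^{1/2}$. Then for every real $y$,*

$$w\,\mathbb P_\varepsilon(y\le S\le y+|Q|)\le2h+c_0\sigma,\qquad c_0:=\tfrac12(1+\sqrt2).$$

*Proof of Lemma 3.* Let $E$ be the event in question. For $v\ge0$ put

$$\psi(u,v):=\tfrac12\big(|u-y+2h|-|u-y-v-2h|\big).$$

This function is non-decreasing in $u$, with slope 1 on $[y-2h,y+v+2h]$. It is $\frac12$-Lipschitz in $v$, and $|\psi|\le2h+v/2$. Consequently

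$$w_j\varepsilon_j\big(\psi(S,|Q|)-\psi(S-2a_j\varepsilon_j,|Q|)\big)\ge2w_j^2I_E.$$

Reversing $\varepsilon_j$ changes $S$ to $S-2a_j\varepsilon_j$, and changes $|Q|$ by at most $2|\partial_jQ|$. Therefore

$$w_j\mathbb E_\varepsilon\,\varepsilon_j\psi(S,|Q|)\ge w_j^2\,\mathbb P_\varepsilon(E)-\tfrac12|w_j|\,\|\partial_jQ\|_2.$$

Summing over $j$ and applying the Cauchy–Schwarz inequality gives

$$w^2\,\mathbb P_\varepsilon(E)\le w(2h+\sigma/2)+w\sigma/\sqrt2.\qquad\square$$

**Lemma 4.** *If $k=2$, then $\min\{1,1.94\,\sigma\}\le8\,\mathbb E_\varepsilon\min\{|Q|,3\}$.*

*Proof of Lemma 4.* We first show that $\mathbb E_\varepsilon Q^4\le17\sigma^4$. Replace the coefficients of $Q$ by their absolute values, and then the signs by independent standard normal variables. Neither step changes the second moment or decreases the fourth. After an orthogonal change of variables, the result has the form $c+\sum_i(u_iZ_i+\lambda_i(Z_i^2-1))$.

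Put $u^2=\sum u_i^2$, $l^2=2\sum\lambda_i^2$ and $v^2=u^2+l^2$, so that $\sigma^2=c^2+v^2$. The third and fourth cumulants satisfy

$$\Big|\sum_i(6u_i^2\lambda_i+8\lambda_i^3)\Big|\le2\sqrt2\,(l^3+\tfrac32lu^2)\le2\sqrt2\,v^3,\qquad 48\sum_i(u_i^2\lambda_i^2+\lambda_i^4)\le12v^4.$$

The fourth moment is thus at most

$$c^4+6c^2v^2+8\sqrt2\,|c|v^3+15v^4\le c^4+22c^2v^2+17v^4\le17\sigma^4.$$

Now let $0<\sigma\le1/1.94$ and $r:=\sqrt{17}\,\sigma$. For all real $x$,

$$\frac{3x^2}{2r}-\frac{x^4}{2r^3}\le\min\{|x|,\tfrac98r\}\le\min\{|x|,3\}.$$

Taking $x=Q$ gives $\mathbb E_\varepsilon\min\{|Q|,3\}\ge\sigma/\sqrt{17}\ge1.94\,\sigma/8$. If $\sigma>1/1.94$, apply this to $Q/(1.94\,\sigma)$. $\square$

Take $h:=1.75\beta$ and $w_0:=(\mathbb Ew^2)^{1/2}$. Since $\min\{a^2,h^2\}\ge a^2-2|a|^3/(3\sqrt3\,h)$, (7) gives $w_0\ge0.624$. Also $\operatorname{var}(w^2)\le\sum_j\mathbb Ew_j^4\le h^2w_0^2$, so that

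$$\mathbb E(w_0-w)_+\le\frac{\mathbb E(w_0^2-w^2)_+}{w_0}=\frac{\mathbb E|w^2-w_0^2|}{2w_0}\le\frac h2.$$

By Lemma 3, and because a probability is at most 1,

$$\mathbb P_\varepsilon(y\le S\le y+|Q|)\le\frac{2h+(w_0-w)_+}{w_0}+\min\Big\{1,\frac{c_0\sigma}{w_0}\Big\}.$$

Here $c_0/w_0\le1.94$ and $2.5h/w_0\le7.02\beta$. Put $y=x-\mu$, take expectations and use Lemma 4 to obtain

$$\mathbb P(x\le L\le x+|U|)\le7.02\beta+8\,\mathbb E\min\{|U|,3\}.$$

Applied to $-T$ and $-L$, this gives the same bound for $\mathbb P(x-|U|\le L\le x)$. The larger of these two probabilities bounds $|F(x)-\mathbb P(L\le x)|$. Finally, the Berry–Esseen inequality for sums gives $|\mathbb P(L\le x)-\Phi(x)|\le0.56\beta$ (Shevtsova (2010)). This proves Theorem 1.

### 2.2 Expansion of the conditional distribution

From now on $C$, $c$ and the constants in $O(\cdot)$ depend only on $k$, $m$ and the integers $M$, $d$ where these occur. In this subsection $Y$ is fixed. We put

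$$s^2:=\sum_ja_j^2,\qquad \ell:=\sum_j|a_j|^3,\qquad f(t):=\mathbb E_\varepsilon e^{it(S+Q)},$$

and assume that

$$\tfrac14\le s^2\le1,\qquad\sigma\le1.\tag{9}$$

For a polynomial $W$ of degree at most $d$, let $W^*$ be obtained by multiplying the coefficient of each $\varepsilon_A$ by $2^{|A|}$. Then $\|W^*\|_2\le2^d\|W\|_2$, and for complex $x_j,y_j$,

$$\mathbb E_\varepsilon W\prod_j(x_j+y_j\varepsilon_j)=\mathbb E_\varepsilon W^*\prod_j(x_j+\tfrac12y_j\varepsilon_j).\tag{10}$$

The Cauchy–Schwarz inequality now shows that, for real $\theta_j$,

$$\Big|\mathbb E_\varepsilon We^{i\sum_j\theta_j\varepsilon_j}\Big|\le2^d\|W\|_2\exp\Big\{-\tfrac38\sum_j\sin^2\theta_j\Big\}.\tag{11}$$

For $0<t\le1/(8\ell)$, let $J:=\{j:t|a_j|\le1\}$. Since $\sum_{j\notin J}a_j^2\le t\ell$,

$$\sum_{j\in J}a_j^2\ge\tfrac18,\qquad\sum_j\sin^2(ta_j)\ge t^2/16.\tag{12}$$

For large $t$ we split off a random block of indices. This follows Alberink (2000), who takes the device from Bentkus, Bloznelis, Götze (1996). Here the terms that are linear in the block remain in the exponent, and (8) allows us to expand the others to any order.

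**Lemma 5.** *Assume (9). For every integer $M\ge1$ and $1\le t\le1/(8\ell)$, we have $|f(t)|\le C(t^{-M}+\sigma^M)$.*

*Proof of Lemma 5.* We may assume $t>64^2$. For $I\subset J$ write

$$Q=Q_0+\sum_{j\in I}q_j\varepsilon_j+Q_2,$$

where $Q_0$ and the $q_j$ involve only signs outside $I$, and every monomial of $Q_2$ has at least two indices in $I$. With $\alpha:=t^{-3/2}$, we can choose $I$ such that

$$\sum_{j\in I}t^2a_j^2\ge\frac{\sqrt t}{16},\qquad\sum_{j\in I}\|q_j\|_2^2\le4k\alpha\sigma^2,\qquad\|Q_2\|_2^2\le4k^2\alpha^2\sigma^2.$$

Indeed, include the elements of $J$ independently with probability $\alpha$. The first sum has mean at least $\sqrt t/8$ and variance at most its mean. So the first requirement fails with probability at most $32/\sqrt t<\frac12$. By Markov's inequality, each of the others fails with probability at most $\frac14$.

Fix such an $I$. Then $\|tQ_2\|_2\le2kt^{-1/2}$. By (8), replacing $e^{itQ_2}$ by its Taylor polynomial of degree $2M-1$ changes $f(t)$ by $O(t^{-M})$. To each resulting term apply (11) conditionally on the signs outside $I$, with $W=(tQ_2)^r$. The Cauchy–Schwarz inequality and (8) then give

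$$|f(t)|\le Ct^{-M}+C\Big(\mathbb E_\varepsilon\exp\Big\{-\tfrac34\sum_{j\in I}\sin^2\big(t(a_j+q_j)\big)\Big\}\Big)^{1/2}.$$

For $|x|\le1$ we have $\sin^2(x+y)\ge\frac12\sin^2x-y^2\ge\frac14x^2-y^2$. The sum in the exponent is therefore at least $\sqrt t\,(\frac1{64}-V)$, where $V:=\alpha^{-1}\sum_{j\in I}q_j^2$. By Minkowski's inequality and (8), $\|V\|_M\le C\sigma^2$, so that $\mathbb P_\varepsilon(V>\frac1{128})\le C\sigma^{2M}$. The expectation is hence at most $e^{-c\sqrt t}+C\sigma^{2M}$. $\square$

Write $\Phi_s(x):=\Phi(x/s)$ and $a_A:=\prod_{j\in A}a_j$, and define

$$c_{rj}:=\sum_{|A|=j}a_A\,\mathbb E_\varepsilon Q^r\varepsilon_A.$$

These coefficients vanish for $j>kr$. Under (9), for $r\le m$, we have $|c_{rj}|\le s^j\|Q^r\|_2\le C\sigma^r$.

**Lemma 6.** *Assume (9). Then, uniformly in $x$,*

$$\mathbb P_\varepsilon(S+Q\le x)=\sum_{r=0}^{m-1}\sum_{j=0}^{kr}\frac{(-1)^{r+j}}{r!}c_{rj}\Phi_s^{(r+j)}(x)+O(\ell+\sigma^m).$$

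*Proof of Lemma 6.* The double sum has a derivative bounded by $C$, and its Fourier–Stieltjes transform is

$$g(t):=e^{-s^2t^2/2}\sum_{r<m}\sum_jc_{rj}(it)^{r+j}/r!.$$

Let $0<t\le1/(8\ell)$, and put

$$u_j:=\cos(ta_j)+\tfrac i2\varepsilon_j\sin(ta_j),\qquad v_j:=e^{-t^2a_j^2/2}\big(1+\tfrac i2ta_j\varepsilon_j\big).$$

Both $\|u_j\|_2$ and $\|v_j\|_2$ are at most $\exp\{-\frac38\sin^2(ta_j)\}$, and $\|u_j-v_j\|_2\le C|ta_j|^3$. By telescoping, independence and (12),

$$\Big\|\prod_ju_j-\prod_jv_j\Big\|_2\le C\ell t^3e^{-ct^2}.$$

It follows from (10) that, for $r<m$,

$$\Big|\mathbb E_\varepsilon Q^re^{itS}-e^{-s^2t^2/2}\sum_jc_{rj}(it)^j\Big|\le C\ell t^3e^{-ct^2}.$$

Furthermore $|\mathbb E_\varepsilon Q^me^{itS}|\le C\sigma^me^{-ct^2}$ by (11). Expanding $e^{itQ}$ up to and including the power $m$, we obtain

$$|f(t)-g(t)|\le C(\ell+\sigma^m)\,te^{-ct^2}+C(t\sigma)^{m+1}.\tag{13}$$

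Let $H:=1/(8\ell+\sigma^m)$ and $H_0:=\min\{H,\sigma^{-1/(m+1)}\}$. By Esseen's smoothing lemma (Feller (1971), Section XVI.3), the error in the lemma is at most

$$C\int_0^H|f(t)-g(t)|\frac{dt}t+\frac CH.$$

By (13), the integral over $[0,H_0]$ is $O(\ell+\sigma^m)$. If $H_0<H$, then $H_0=\sigma^{-1/(m+1)}\ge1$. Take $M=m(m+1)$ in Lemma 5, and note that $|g(t)|\le Ct^{-M}$ for $t\ge1$. The integral over $[H_0,H]$ is then at most

$$C\big(H_0^{-M}+\sigma^M\log\sigma^{-m}\big)\le C\sigma^m.\qquad\square$$

### 2.3 Truncated U-statistics as weights

The $c_{rj}$ will turn out to be U-statistics in $Y$. However, we can use them only on the event (9), and truncation destroys their algebraic form. The next two lemmas show that a difference equation survives truncation, and that this equation suffices.

Let $\mathcal C(\mathbb R)$ and $\mathcal C(\mathbb R^2)$ be the spaces of functions with bounded continuous derivatives of orders 0 to 3, normed by the largest of their suprema. We write $\|\cdot\|$ for these norms and their duals, and regard finite signed measures as elements of the dual spaces.

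Fix an integer $d\ge0$. Let $\gamma$ be the law $N(0,\frac12)$, and let $\mathcal P$ be the space of measures $P\,d\gamma$ with $P$ a real polynomial of degree at most $d$. For $0\le l\le d+1$, put $\theta_l:=l/(d+1)$ and $\omega_l:=(\theta_l,1-\theta_l)^\top$. Let $\Gamma_l$ be a centred normal vector with covariance matrix $\frac12(I-\omega_l\omega_l^\top)$. Define a bounded operator $\Lambda:\mathcal C(\mathbb R^2)\to\mathcal C(\mathbb R)$ by

$$\Lambda g(y):=\sum_{l=0}^{d+1}(-1)^{d+1-l}\binom{d+1}l\,\mathbb Eg(y\omega_l+\Gamma_l).$$

**Lemma 7.** *Every finite signed measure $\nu$ on $\mathbb R$ satisfies $\inf_{\pi\in\mathcal P}\|\nu-\pi\|\le C\|\nu\circ\Lambda\|$.*

*Proof of Lemma 7.* We identify the kernel of $\nu\mapsto\nu\circ\Lambda$, and then use the compactness argument familiar from Peetre's lemma.

Let $\mathcal M$ be the norm closure of the finite signed measures in $\mathcal C(\mathbb R)^*$. For $\nu\in\mathcal M$, the function $\hat\nu(t):=\nu(e^{it\,\cdot})$ is continuous and determines $\nu$. Indeed, Fourier inversion for smooth compactly supported test functions passes to norm limits. So does the relation $\nu(g\chi(\cdot/R))\to\nu(g)$ as $R\to\infty$, for a smooth cut-off $\chi$. Finally, compactly supported members of $\mathcal C(\mathbb R)$ are norm limits of smooth compactly supported functions.

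For $g(x_1,x_2)=e^{i(ux_1+vx_2)}$ and $t_l:=\theta_lu+(1-\theta_l)v$, we have

$$\nu(\Lambda g)=e^{-(u^2+v^2)/4}\sum_{l=0}^{d+1}(-1)^{d+1-l}\binom{d+1}l\,e^{t_l^2/4}\hat\nu(t_l).$$

As $(u,v)$ varies, $(t_l)$ runs through all arithmetic progressions. A continuous function has vanishing differences of order $d+1$ exactly when it is a polynomial of degree at most $d$. Also, $e^{t^2/4}\hat\nu(t)$ is such a polynomial exactly when $\nu\in\mathcal P$. Since $\nu\circ\Lambda$ is a finite measure for $\nu\in\mathcal P$, we conclude that for $\nu\in\mathcal M$,

$$\nu\circ\Lambda=0\iff\nu\in\mathcal P.\tag{14}$$

Next, for $g\in\mathcal C(\mathbb R)$, apply $\Lambda$ to $g(x_1)e^{-x_2^2}$. The term $l=d+1$ equals $c_1g$, with $c_1=\int e^{-x^2}d\gamma>0$. Denote the sum of the other terms by $Kg$.

The operator $K$ is compact on $\mathcal C(\mathbb R)$. Its term $l=0$ has rank one. For $0<l<d+1$, the vector $\Gamma_l$ has a normal density $n_l$, and the corresponding term is a multiple of

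$$\int g(x_1)e^{-x_2^2}\,n_l(x-y\omega_l)\,dx.$$

Since the second coordinate of $\omega_l$ is non-zero, this function of $y$ and its first four derivatives are bounded by $C\|g\|e^{-cy^2}$. Compactness follows from the Arzelà–Ascoli theorem. Thus the adjoint $K^*$ is compact as well, and

$$c_1\|\nu\|\le C\|\nu\circ\Lambda\|+\|K^*\nu\|.\tag{15}$$

Suppose the lemma is false. After scaling and subtracting members of $\mathcal P$, we find measures $\nu_i$ at distance 1 from $\mathcal P$, with $\|\nu_i\|\le2$ and $\|\nu_i\circ\Lambda\|\to0$. Along a subsequence $K^*\nu_i$ converges, and by (15) the $\nu_i$ then form a Cauchy sequence. Its limit $\nu\in\mathcal M$ has distance 1 from $\mathcal P$ and satisfies $\nu\circ\Lambda=0$. This contradicts (14). $\square$

**Lemma 8.** *Let $W$ be a U-statistic of order $d$ in $Y_1,\dots,Y_n$, and let $\tilde W$ be a measurable function of $Y$ with $|\tilde W|\le1$. There is a polynomial $P$ of degree at most $d$ such that, for all $g\in\mathcal C(\mathbb R)$,*

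$$\Big|\mathbb E\tilde Wg(\mu)-\int gP\,d\gamma\Big|\le C\|g\|\Big(\beta+\mathbb P(W\ne\tilde W)+\mathbb E\,|\tilde W|\,\Big|\sum_jb_j^2-\tfrac12\Big|\Big).$$

*Proof of Lemma 8.* Let $Y'$ be an independent copy of $Y$. Independently of both, give each index one of $d+1$ colours, independently and uniformly. For a set $B$ of colours, let $Y^B_j$ be $Y_j$ if the colour of $j$ is in $B$, and $Y'_j$ otherwise. The indices of each kernel of $W$ miss at least one colour, so that

$$\sum_B(-1)^{|B|}W(Y^B)=0.$$

(Identities of this kind underlie direct sum testing; see Dinur and Golubev (2019).) Each $Y^B$ is distributed as $Y$. Hence, for $g\in\mathcal C(\mathbb R^2)$,

$$\Big|\sum_B(-1)^{|B|}\,\mathbb E\tilde W(Y^B)\,g\big(\mu(Y),\mu(Y')\big)\Big|\le4^{d+1}\|g\|\,\mathbb P(W\ne\tilde W).\tag{16}$$

Fix $B$ with $|B|=l$. Interchanging $Y_j$ and $Y'_j$ for the colours outside $B$ turns the expectation into

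$$\mathbb E\tilde W(Y)\,g\big(\mu(Y^B),\mu(Y^{B^c})\big).$$

Given $Y$, the argument of $g$ is a sum of independent vectors. Writing $b'_j=b_j(Y'_j)$, the $j$-th vector equals $(b_j,b'_j)$ with probability $\theta_l$, and $(b'_j,b_j)$ otherwise. With $V:=\sum_jb_j^2$, the sum has conditional mean $\mu\omega_l$ and covariance matrix

$$V\big(\operatorname{diag}(\theta_l,1-\theta_l)-\omega_l\omega_l^\top\big)+\tfrac12\operatorname{diag}(1-\theta_l,\theta_l).$$

This differs from the covariance matrix of $\Gamma_l$ by $O(|V-\frac12|)$. Replace the summands by normal vectors, using Lindeberg's method, and then interpolate between the two covariance matrices. The conditional expectation of $g$ is seen to equal $\mathbb Eg(y\omega_l+\Gamma_l)$ at $y=\mu$, with an error of at most

$$C\|g\|\Big(\sum_j|b_j|^3+\beta+|V-\tfrac12|\Big).$$

Let $\nu$ be the measure $A\mapsto\mathbb E\tilde WI\{\mu\in A\}$. By (16) and (7), $\|\nu\circ\Lambda\|$ is at most $C$ times the bracket in the statement. Lemma 7 completes the proof. $\square$

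### 2.4 Proof of Theorem 2

Put $\eta:=\beta+\delta_m$. We first show that (4) holds for some polynomial $p_0$ of degree less than $N$. We may assume $\beta^{2/m}\le\frac14$, since otherwise $p_0=0$ will do.

*Reduction of the linear part.* Let $\tau:=\beta^{1-2/m}\le1$. Write $L=L_1+L_2+L_3$, where the summands of $L_1,L_2,L_3$ are the centred parts of the $T_j$ on $\{|T_j|\le\tau\}$, $\{\tau<|T_j|\le1\}$ and $\{|T_j|>1\}$ respectively. Then

$$1-2\beta^{2/m}\le\operatorname{var}L_1\le1,\qquad\operatorname{var}L_2\le\beta^{2/m},\qquad\mathbb E|L_3|\le2\beta.$$

Rosenthal's inequality bounds the $m$-th absolute moment of a sum of independent centred $\xi_j$ by $C\{(\sum\mathbb E\xi_j^2)^{m/2}+\sum\mathbb E|\xi_j|^m\}$. It gives $\mathbb E|L_1|^m\le C$ and, for $m\ge3$, $\mathbb E|L_2|^m\le C\beta$. For $m=2$ we have $L_2=0$.

Therefore $\bar L:=L_1/(\operatorname{var}L_1)^{1/2}$ satisfies $\mathbb E\min\{|L-\bar L|^m,1\}\le C\beta$. We replace $L$ by $\bar L$ and $U$ by $T-\bar L$, keeping the numbers $\beta$ and $\eta$ unchanged. After this replacement,

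$$\sum_j\mathbb E|T_j|^3\le C\beta,\qquad\sum_j\mathbb ET_j^4\le C\beta^{2-2/m},\qquad\mathbb E\min\{|U|^m,1\}\le C\eta.\tag{17}$$

*Averaging.* By (8) and the Paley–Zygmund inequality, $\mathbb P_\varepsilon(|Q|\ge\sigma/2)\ge\frac9{16}9^{-k}$. Hence $\bar\sigma:=\min\{\sigma,1\}$ satisfies

$$\mathbb E\bar\sigma^m\le C\eta.\tag{18}$$

Let $R$ stand for either $s^2-\frac12$ or $\sum_jb_j^2-\frac12$. By (17), (18) and the Cauchy–Schwarz inequality,

$$\mathbb ER^2\le C\beta^{2-2/m}\le C\beta,\qquad\mathbb E\bar\sigma|R|\le C\eta^{1/m}\beta^{1-1/m}\le C\eta.\tag{19}$$

In particular, the event $E$ that (9) holds has probability $1-O(\eta)$. Since $F(x)=\mathbb E\,\mathbb P_\varepsilon(S+Q\le x-\mu)$, Lemma 6 gives

$$F(x)=\sum_{r=0}^{m-1}\sum_{j=0}^{kr}\frac{(-1)^{r+j}}{r!}\,\mathbb E\,I_Ec_{rj}\Phi_s^{(r+j)}(x-\mu)+O(\eta).\tag{20}$$

By Lemma 6 with $Q$ replaced by 0, the term $r=0$ equals $\mathbb P(L\le x)+O(\eta)$, which is $\Phi(x)+O(\eta)$.

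Let $r\ge1$. Then $|I_Ec_{rj}|\le C\bar\sigma$, so by (19) we may replace $\Phi_s$ by $\Phi_{1/\sqrt2}$ at a cost $O(\eta)$.

Next, $c_{rj}$ is a U-statistic of order $kr$ in $Y$. Indeed, $Q^r$ is a sum of terms each depending only on $(Y_i,\varepsilon_i)_{i\in B}$, for some $B$ with $|B|\le kr$. Such a term contributes to $a_A\mathbb E_\varepsilon Q^r\varepsilon_A$ only if $A\subset B$, and its contribution then depends only on $(Y_i)_{i\in B}$.

Apply Lemma 8 with $d=kr$, $W=c_{rj}/C$, $\tilde W=I_EW$ and $g(y)=\Phi_{1/\sqrt2}^{(r+j)}(x-y)$. The norm of $g$ does not depend on $x$. By (19), uniformly in $x$,

$$\mathbb E\,I_Ec_{rj}\Phi_{1/\sqrt2}^{(r+j)}(x-\mu)=\int\Phi_{1/\sqrt2}^{(r+j)}(x-y)P_{rj}(y)\,\gamma(dy)+O(\eta),$$

where $\deg P_{rj}\le kr$. The density of $P_{rj}\,d\gamma$ is a linear combination of the derivatives of orders $0,\dots,kr$ of the density of $\gamma$. The integral is therefore a linear combination of the $\Phi^{(l)}(x)$ with $1\le l\le r+j+kr\le N$. Thus (20) becomes

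$$\|F-\Phi-p_0\varphi\|_\infty\le C\eta,\qquad\deg p_0<N.\tag{21}$$

*Identification of the polynomial.* Let $\mathcal V:=\{q\varphi:\deg q<N\}$. For a bounded measurable function $h$, let $\Pi h$ be the element of $\mathcal V$ with the same integrals as $h$ against $x^j\varphi$, $0\le j<N$. It exists and is unique because the Gram matrix of these functions is non-singular, and

$$\|\Pi h\|_\infty\le C\max_{j<N}\Big|\int h\,x^j\varphi\,dx\Big|\le C\|h\|_\infty.$$

Since $(p-p_0)\varphi=\Pi(F-\Phi-p_0\varphi)$, (21) implies (4). Taking $h=F-\Phi$ gives $\|p\varphi\|_\infty\le C\rho$ and $\rho\le CD_n$, and (5) follows.

For (6), fix a non-zero real Schwartz function $\chi$ whose Fourier transform is supported in $[-1,1]$. The Fourier transforms of members of $\mathcal V$ are analytic, so $h\mapsto\|h*\chi'\|_\infty$ is a norm on this finite-dimensional space. By (4),

$$\|(p-q)\varphi\|_\infty\le C\|((p-q)\varphi)*\chi'\|_\infty\le C\|(F-G)*\chi'\|_\infty+C\eta.$$

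Now $(F-G)*\chi'=\chi*d(F-G)$. By Fourier inversion, this is bounded by $C$ times the supremum in (6). Together with (4), this proves (6) and completes the proof of Theorem 2.

## 3 Application: standardized U-statistics of order 2

We return to the setting of (2). Thus $T$ has the Hoeffding decomposition $\sum_jT_j+\sum_{i<j}T_{ij}$, where (1) holds and $\mathbb E(T_{ij}|X_i)=\mathbb E(T_{ij}|X_j)=0$. Put $T_{ji}:=T_{ij}$ and

$$u_i:=\sum_{j\ne i}\mathbb E(T_jT_{ij}|X_i),\qquad\kappa:=\sum_{i<j}\mathbb ET_iT_jT_{ij},\qquad\lambda:=\sum_i\mathbb Eu_i^2.$$

Let $F^*$ be the distribution function of $T/(\operatorname{var}T)^{1/2}$.

**Corollary 9.** *In this setting, suppose that $\eta:=\beta+\mathbb E|U|^3<\infty$. Then, with absolute constants $C,c>0$,*

$$\big\|F^*-\Phi+\kappa\Phi^{(3)}-\tfrac12\lambda\Phi^{(4)}-\tfrac12\kappa^2\Phi^{(6)}\big\|_\infty\le C\eta,\tag{22}$$

*and consequently*

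$$c(|\kappa|+\lambda)-C\eta\le\|F^*-\Phi\|_\infty\le C(|\kappa|+\lambda+\eta).\tag{23}$$

*Proof of Corollary 9.* Let $w_i:=(\sum_{j\ne i}\mathbb E(T_{ij}^2|X_i))^{1/2}$. By the Cauchy–Schwarz inequality, $|u_i|\le w_i$ and

$$4\kappa^2\le\lambda\le\sum_i\mathbb Ew_i^2=2\Delta^2.$$

Hence (23) follows from (22) and the linear independence of the derivatives of $\Phi$. Since $\Delta^3\le\eta$, (22) is trivial for $\eta\ge1$, and we assume $\eta<1$.

By Jensen's inequality, applied twice, $\mathbb Ew_i^3\le\mathbb E|\sum_{j\ne i}T_{ij}|^3\le8\,\mathbb E|\partial_iQ|^3$. By (8), $\sum_i\|\partial_iQ\|_3^3\le C\sigma^3\le C\|Q\|_3^3$. Therefore

$$\sum_i\mathbb Ew_i^3\le C\eta.\tag{24}$$

Fix $|t|\le1$, so that $|\mathbb Ee^{itT_j}|\ge\frac12$. Put $y_j:=e^{itT_j}/\mathbb Ee^{itT_j}-1$ and $z_j:=y_j-itT_j$. With $s_j^2:=\mathbb ET_j^2\le\beta^{2/3}$, we have $\mathbb Ey_j=0$, $|1+y_j|\le2$, and

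$$|y_j|\le C(|T_j|+s_j),\qquad|z_j|\le C\big(\min\{T_j^2,|T_j|\}+s_j^2(1+|T_j|)\big).$$

Thus each of $\sum\mathbb E|y_j|^3$, $\sum\mathbb E|z_j|^2$ and $\sum\mathbb E|z_j|^{3/2}$ is $O(\beta)$.

Let $\tilde{\mathbb E}W:=\mathbb EW\prod_j(1+y_j)$. This is integration with respect to a product of complex measures of mass 1. Put $\tilde{\mathbb V}W:=\tilde{\mathbb E}W^2-(\tilde{\mathbb E}W)^2$. Taylor's formula gives

$$\mathbb Ee^{itT}=\mathbb Ee^{itL}\,\big(1+it\,\tilde{\mathbb E}U+\tfrac12(it)^2\,\tilde{\mathbb E}U^2\big)+O(\eta).\tag{25}$$

For the first moment,

$$\tilde{\mathbb E}U=(it)^2\kappa+it\sum_i\mathbb Ez_iu_i+\sum_{i<j}\mathbb ET_{ij}z_iz_j=(it)^2\kappa+O(\eta).$$

Here we used $|z_iu_i|\le|z_i|^{3/2}+w_i^3$ and (24), and bounded the last sum by $\Delta\sum_j\mathbb E|z_j|^2$.

For the second moment, put $v_{ij}:=\mathbb E(T_{ij}y_j|X_i)$ and $v_i:=\sum_{j\ne i}v_{ij}$. Then $|v_i|\le Cw_i$ and $|v_i-itu_i|\le C\beta^{1/2}w_i$. Disjoint pairs of indices do not contribute to $\tilde{\mathbb V}U$, so

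$$\tilde{\mathbb V}U=\sum_{i<j}\tilde{\mathbb V}T_{ij}+\sum_i\tilde{\mathbb V}v_i-\sum_{i\ne j}\tilde{\mathbb V}v_{ij}.$$

We have $\sum_{i\ne j}\mathbb E|v_{ij}|^2\le C\beta^{2/3}\Delta^2\le C\eta$. This bounds the last sum, and also $\sum|\tilde{\mathbb E}T_{ij}|^2=\sum|\tilde{\mathbb E}v_{ij}|^2$. Similarly, $\sum|\tilde{\mathbb E}v_i|^2=\sum|\mathbb Ev_iy_i|^2\le C\beta^{2/3}\Delta^2$.

In the remaining sums $\sum\tilde{\mathbb E}T_{ij}^2$ and $\sum\tilde{\mathbb E}v_i^2$, replacing $\tilde{\mathbb E}$ by $\mathbb E$ costs at most $C\sum\mathbb E|y_i|w_i^2$, which is $O(\eta)$ by (24). Finally, $\sum\mathbb Ev_i^2=(it)^2\lambda+O(\beta^{1/2}\Delta^2)$, and $\beta^{1/2}\Delta^2\le\eta$. Altogether,

$$\tilde{\mathbb E}U^2=\Delta^2+(it)^2\lambda+(it)^4\kappa^2+O(\eta).$$

Insert these expansions and $\mathbb Ee^{itL}=e^{-t^2/2}+O(\beta)$ into (25). Then (6), with $k=2$ and $m=3$, gives

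$$F=\Phi+\tfrac12\Delta^2\Phi^{(2)}-\kappa\Phi^{(3)}+\tfrac12\lambda\Phi^{(4)}+\tfrac12\kappa^2\Phi^{(6)}+O(\eta).$$

Evaluate this at $x\sqrt{1+\Delta^2}$. Uniformly in $x$, the first two terms add up to $\Phi(x)+O(\Delta^4)$, and the others differ from their values at $x$ by $O(\Delta^3)$. This proves (22). $\square$

As an illustration, take Wilcoxon's statistic with incomplete comparisons. Two independent samples of size $n/2$ are drawn from the same continuous distribution. Each observation is compared with $r$ members of the other sample, according to a fixed $r$-regular bipartite graph, and we count the comparisons won by the first sample. After centring and normalization,

$$|T_j|\le Cn^{-1/2},\qquad|T_{ij}|\le Cn^{-1/2}r^{-1},\qquad\Delta^2=\frac1{2r},$$

and $T_{ij}=0$ off the graph. Hence $|u_i|\le C/n$, and $\beta+|\kappa|+\lambda\le Cn^{-1/2}$. Only repeated edges and 4-cycles contribute to $\mathbb EU^4$, which is therefore $O(r^{-2})$. Corollary 9 gives

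$$\|F^*-\Phi\|_\infty\le C(n^{-1/2}+r^{-3/2}).$$

We do not claim that this is optimal for this particular kernel. It shows the effect of the higher exponent: the rate $n^{-1/2}$ is obtained as soon as $r\ge n^{1/3}$. An error term $\Delta^2$ would require $r$ of order at least $n^{1/2}$, and (2) requires $r$ of order $n$.
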